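# Does AI help humans who learn from it?

Claude

*Autonomous unpublished manuscript*

### An optimal design for experiments in which exposure has lasting effects

**Abstract.** Many trials of AI decision support randomize cases, so the same people decide in both arms. If they learn from the AI, or lose skill by relying on it, the control arm no longer shows what a human alone would do. We show how to compare with a never-exposed human under selective labels, with no model of learning and no restriction on time trends. The design draws the start date from the discrete arcsine law and weights each case by the reciprocal of its signed distance from that date. This gives an exactly unbiased estimator, an exact variance, and finite-sample confidence intervals. One decision-maker then suffices to estimate the long-run effect of AI consistently, although at a logarithmic rate. With $J$ decision-makers, $T$ cases each, and a memory of $M\ge2$ cases, the minimax mean squared error is of order $M/(JT\log^2M)$. This holds over all designs, estimators, and weightings of cases, including adaptive ones. Among nonadaptive procedures, ours attains the optimal constant. Finally, we characterize the summaries of the learning curve that a bounded number of decision-makers can reveal. The effect at a fixed horizon is not among them.

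## 1 Introduction

People who work with an algorithm may be changed by it. A judge may absorb the logic of a risk score and apply it when no score is shown. A physician may grow less attentive, as Budzyń et al. (2025) suggest of endoscopists. An institution considering AI therefore needs to compare an assisted human with one who never had the assistance.

Ben-Michael et al. (2024) developed a framework for comparing human-alone, human-with-AI, and AI-alone decisions. They showed that randomizing the provision of recommendations identifies a difference in classification risk, although selective labels hide the risk of each system. Their result requires that earlier recommendations do not influence later decisions. Randomization does not secure this condition, and learning violates it.

Dropping the condition seems to leave little to work with. If exposure is permanent, each judge passes from unexposed to exposed only once. A before-and-after comparison is confounded by any drift in the cases or the judge. Randomizing judges is valid, but it treats a whole career as one observation.

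We show that a randomized start date carries more information than this, and we determine how much. There are four main results.

1. Under an arcsine start date, a simple before-and-after contrast is exactly unbiased for every pattern of learning and drift (Theorem 1).
2. If the effect of AI eventually settles, this contrast estimates its limit consistently from one judge (Theorem 2).
3. No procedure improves on the worst-case rate in Theorem 1, and no nonadaptive procedure improves on its constant (Theorem 3).
4. For a prespecified summary of the learning curve, the smallest achievable error is governed by the norm of a Hankel matrix (Theorem 4).

### 1.1 The pretrial risk assessment experiment

Ben-Michael et al. (2024) analyze 1,891 bail decisions from the trial described by Imai et al. (2023). The same judge decided cases with and without a risk score, and the two arms showed no significant difference in accuracy. This is what one would see if the score were useless. It is also what one would see if the judge had quickly learned its lessons. The authors cite evidence against spillovers, but a check that relates decisions to earlier assignments cannot detect a lasting change that nearly every assignment produces.

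We do not claim that such learning occurred. We ask what experiment would remain valid if it did.

### 1.2 Related literature

Switchback experiments allow carryover of limited duration. For carryover of length $M$, Bojinov et al. (2023) obtain squared error of order $M/T$ for the effect of full exposure, which does not vanish when exposure is permanent. Optimal designs for habituation and staggered adoption draw their precision from many units (Basse et al., 2023; Xiong et al., 2024). Wang and Baiocchi (2026) propose estimands and designs for repeated exposure to an algorithm. Random start dates have been used to test sharp nulls in one subject (Edgington, 1975) and to bound the regret of synthetic controls (Chen, 2023).

The closest mathematical work concerns selective prediction. Drucker (2013) showed that the average of an arbitrary binary sequence over a suitably random future window can be forecast. Qiao and Valiant (2019) proved that the optimal squared error is of order $1/\log T$. These results already suggest that one judge can be informative. We obtain $1/\log^2T$ with a sharp constant by going beyond equally weighted windows. Our estimator is also exactly unbiased, so that errors average out across judges.

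Several tools are borrowed. Pairwise orthogonality of Cauchy kernels at interlacing points is known (Fasino, 2023). The quantity $(\log T)/\pi$, and the coefficients of $(1-x)^{-1/2}$, arise in factorizations of triangular matrices (Mathias, 1993; Fichtenberger et al., 2023). Our lower bounds use the tree martingale of Qiao and Valiant (2019) and a critical version of the urn of Hammond and Sheffield (2013). To our knowledge, the arcsine design and the four theorems are new.

## 2 The Evaluation Framework

### 2.1 Design and assumptions

Judge $j\in\{1,\dots,J\}$ decides cases $t=1,\dots,T$ in order. Let $Z_{jt}=1$ if the AI recommendation $A_{jt}$ is provided. Let $D_{jt}=1$ denote cash bail and $D_{jt}=0$ release. The binary potential outcomes are $Y_{jt}(0)$ and $Y_{jt}(1)$. We observe covariates, $A_{jt}$, $Z_{jt}$, $D_{jt}$, and $Y_{jt}(D_{jt})$.

**Assumption 1** (Single-blinded assignment with memory $M$). For a known $M\in\{1,\dots,T\}$:

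(a) The cases, with their covariates, recommendations, and potential outcomes, do not depend on the assignments.

(b) The potential decision $D_{jt}(z)$ depends only on that judge's assignments $z_1,\dots,z_t$.

(c) $D_{jt}(z)=D_{jt}(\mathbf 0)$ whenever $z_s=0$ for all $t-M<s\le t$.

Here $D_{jt}(\mathbf 0)$ is the decision of a judge who is never shown a recommendation. The setting of Ben-Michael et al. (2024) has $M=1$. When $M=T$, part (c) is vacuous. The judge may then learn in any way from recommendations and from the outcomes of those she released.

Part (b) calls for future assignments to be concealed. Judges who influence one another can be treated as a single decision-maker. Unless stated otherwise, the *population* of all potential decisions and outcomes is fixed, and only the design is random.

### 2.2 Measures of classification ability

A false negative costs 1 and a false positive costs $\ell>0$. With baseline outcome $Y(0)=y$, decision $d$ has loss
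$$
y(1-d)+\ell(1-y)d=w(y,d)+\ell(1-y),\qquad w(y,d):=(1-d)\{(1+\ell)y-\ell\}.
$$
The function $w$ is the compound outcome of Ben-Michael et al. (2024). Define
$$
W_{jt}=w(Y_{jt}(0),D_{jt}),\qquad W^0_{jt}=w(Y_{jt}(0),D_{jt}(\mathbf 0)),\qquad \Delta_{jt}=W_{jt}-W^0_{jt}.
$$
Then $W_{jt}$ is always observed, and $\Delta_{jt}$ is the loss of the actual decision minus that of the never-exposed judge. Both $W_{jt}$ and $W^0_{jt}$ lie within $\kappa:=(1+\ell)/2$ of $\mu:=(1-\ell)/2$.

Our main targets are weighted differences in classification risk,
$$
\theta=\sum_{j,t}a_{jt}\Delta_{jt},\qquad a_{jt}\ge0,\quad a_{jt}=0\text{ if }Z_{jt}=0,\quad \mathbb E\sum_{j,t}a_{jt}=1. \tag{1}
$$
A negative value means that AI helps. Like a sample effect on the treated, $\theta$ depends on the realized assignment. We call an estimator unbiased if $\mathbb E(\hat\theta-\theta)=0$.

### 2.3 Discussion

Once exposure can last, case-level randomization gives no worst-case information about the usual equally weighted effect.

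**Proposition 1** (Failure of case-level randomization). Let $M=T$, fix $J$, assign cases by independent fair coins, and set $a_{jt}=2Z_{jt}/(JT)$. The minimax mean squared error tends to $\kappa^2$ as $T\to\infty$. This limit is attained by guessing $W^0_{jt}=\mu$ for every case.

We therefore change both the design and the weights. All proofs are in the Supplementary Appendix.

## 3 Identification, Estimation, and Hypothesis Testing

### 3.1 The arcsine design

Let $c_k=4^{-k}\binom{2k}{k}$ and $H_n=\sum_{k=1}^n1/k$. Choose a window length $n\le T$. In each judge's sequence, mark off
$$
K=\left\lfloor\frac{T+M-1}{n+M-1}\right\rfloor
$$
windows of $n$ consecutive cases, separated by gaps of $M-1$ cases. Index the $N=JK$ windows by $i$, and positions within a window by $t$. Independently in each window, draw $\tau_i$ from the discrete arcsine law
$$
\Pr(\tau_i=s)=c_sc_{n-s},\qquad s=0,\dots,n.
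$$
Provide recommendations at positions $t>\tau_i$ and nowhere else. Each case receives the score
$$
S_{it}=\frac1{t-\tau_i-1/2},
$$
which is positive exactly when the recommendation is provided. The target and estimator are
$$
\theta=\frac1{NH_n}\sum_{i=1}^N\sum_{t>\tau_i}S_{it}\Delta_{it},
\qquad
\hat\theta=\frac1{NH_n}\sum_{i=1}^N\sum_{t=1}^nS_{it}(W_{it}-m_{it}).
$$
The $m_{it}$ are any predictions that do not depend on the assignments, with default $m_{it}=\mu$.

The target gives roughly equal weight to each doubling of the time since the start. For $n=M=1$, we recover case-level coin flips and inverse probability weighting. For $n=M=T$, each judge has one start date.

### 3.2 Comparing human decisions with and without exposure to AI

All scores in a window are functions of one random variable. Nevertheless, Lemma S1 shows that
$$
\mathbb E\prod_{t\in B}S_{it}=0\qquad\text{for every nonempty }B\subseteq\{1,\dots,n\}, \tag{2}
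$$
just as for independent centered coins. This identity gives the following result.

**Theorem 1** (Exact inference under arbitrary learning and drift). Under Assumption 1 and the arcsine design, the weights of $\theta$ satisfy (1), and the following hold.

(a) $\mathbb E(\hat\theta-\theta)=0$.

(b) With $\nu_t=\mathbb ES_{it}^2$, we have $\sum_t\nu_t\le\pi^2$ and
$$
V:=\mathbb E(\hat\theta-\theta)^2=\frac1{N^2H_n^2}\sum_{i,t}\nu_t(W^0_{it}-m_{it})^2.
$$
In particular, $V\le\pi^2\kappa^2/(NH_n^2)$ when $m_{it}=\mu$.

(c) When $m_{it}=\mu$, for every $x>0$,
$$
\Pr\left(|\hat\theta-\theta|>\kappa\,\frac{\pi\sqrt{2Nx}+2x}{NH_n}\right)\le2e^{-x}.
$$

Taking $x=\log(2/\alpha)$ gives a confidence interval, and hence a test of whether AI helps at any given $\ell$. The total weight in $\theta$ is known, and its mean absolute deviation from 1 is at most $4/H_n$. Dividing by it, when it is positive, gives an interval for the normalized average.

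The variance involves only never-exposed outcomes, so it has the unbiased estimator
$$
\hat V=\frac1{N^2H_n^2}\sum_i\sum_{t\le\tau_i}\frac{\nu_t(W_{it}-m_{it})^2}{\Pr(\tau_i\ge t)}.
$$
Wald intervals based on $\hat V$ are valid as $N\to\infty$ if $n$ is fixed, the predictions are bounded, and $NV$ stays away from zero.

### 3.3 The long-run effect for one decision-maker

Take $J=1$ and $M=T$. In this subsection the population is an infinite sequence, which may be random but is independent of the design. Let $\Delta_h(s)$ be the effect on case $s+h$ when provision begins at case $s+1$ and continues. We call a constant $\theta_\infty$ the *long-run effect* if
$$
\epsilon(h):=\sup_s\ \mathbb E\left|\frac1h\sum_{k=1}^h\Delta_k(s)-\theta_\infty\right|\longrightarrow0.
$$
Only the effect has to settle. The performance of the never-exposed judge may drift forever.

**Theorem 2** (Identification of the long-run effect).

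(a) If the long-run effect exists, the arcsine estimator with $n=T$ and $m_t=\mu$ satisfies
$$
\mathbb E|\hat\theta-\theta_\infty|\le\frac1{H_T}\left\{20\kappa+\frac43\sum_{h=1}^T\frac{\epsilon(h)}h\right\}\longrightarrow0.
$$

(b) There is a constant $c>0$ such that, for $T\ge40$, every nonadaptive design and estimator has $\mathbb E|\hat\theta-\theta_\infty|\ge c(\log T)^{-3/2}$ in some population with $\epsilon(h)\le h^{-1/2}$.

The analyst need not know how quickly the judge learns. Part (b) shows that a logarithmic rate is unavoidable even when the effect settles quickly.

### 3.4 Separating assistance from learning

The design can be combined with case-level randomization. After the start in each window, provide the recommendation by independent fair coins. Let $W^{(z)}_{it}$ be the compound outcome under the realized earlier assignments and current assignment $z$.

Define $\theta_z$ as $\theta$ with $W^{(z)}_{it}-W^0_{it}$ in place of $\Delta_{it}$. Then $\theta_0$ measures learning or deskilling, and $\theta_1$ is the total effect. Their difference is a weighted version of the effect in Ben-Michael et al. (2024). Define $\hat\theta_z$ by multiplying each term of $\hat\theta$ with $t>\tau_i$ by $2\cdot1\{Z_{it}=z\}$.

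**Proposition 2** (Decomposition of the total effect). With $m_{it}=\mu$, each $\hat\theta_z$ is unbiased for $\theta_z$ and has mean squared error at most $3\pi^2\kappa^2/(2NH_n^2)$.

An AI-alone system can also be compared with the never-exposed judge. Its excess loss on a case is $\{w(Y(0),A)-W\}+\Delta$. The term in braces is observed unless $A=0$ and $D=1$, when it equals $-\ell$ or $1$. Adding its weighted extremes to the interval from Theorem 1 gives a valid interval.

## 4 Optimal Design

### 4.1 The minimax error

A *procedure* consists of an assignment mechanism, weights satisfying (1) in every population, and an estimator. Letting the analyst choose the weights makes a lower bound stronger.

A procedure is *nonadaptive* if its assignments and weights are drawn without reference to decisions or outcomes. In an *adaptive* procedure, each assignment may use all earlier data, and the weights may use all the data. Let $\mathcal R$ and $\mathcal R_{\rm ad}$ be the values of
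$$
\inf_{\text{procedures}}\ \sup_{\text{populations}}\ \mathbb E(\hat\theta-\theta)^2
$$
for these two classes, where the supremum is over populations satisfying Assumption 1.

**Theorem 3** (Minimax optimality of the arcsine design). Let $\mathcal R_0=\kappa^2M/(JTH_M^2)$.

(a) For all $J\ge1$ and $1\le M\le T$,
$$
\tfrac18\mathcal R_0\le\mathcal R_{\rm ad}\le\mathcal R\le3\pi^2\mathcal R_0.
$$

(b) As $M\to\infty$, uniformly over $J$ and over multiples $T$ of $M$,
$$
\mathcal R=\{1+o(1)\}\,\frac{\pi^2(1+\ell)^2}{4}\,\frac{M}{JT\log^2M}.
$$

The arcsine design attains the upper bounds, with $n=M$ in (a) and $n=\lceil M/\log M\rceil$ in (b).

At $M=1$ the effective sample size is of order $JT$, as expected. Under permanent learning it is of order $J\log^2T$.

The constant also shows the cost of selective labels. If $Y(0)$ were always observed, the theorem would hold with $\max(1,\ell)$ in place of $1+\ell$. For the misclassification rate, selective labels therefore double the asymptotic root mean squared error.

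### 4.2 Which summaries of the learning curve can be learned

An analyst may prefer to fix the estimand first. Let $M=T$ and take real weights $b_1,\dots,b_q$, with $b_h=0$ for $h>q$. Start dates $\tau_j\in\{0,\dots,T-q\}$ are drawn nonadaptively from any joint law, and provision continues after the start. The target is
$$
\theta(b)=\frac1J\sum_{j=1}^J\sum_{h=1}^qb_h\Delta_{j,\tau_j+h}.
$$
Let $\mathcal R_T(b)$ be its minimax mean squared error over such designs and all estimators. Let $\Gamma_b=(b_{r+s-1})_{r,s\ge1}$ be the associated Hankel matrix, with operator norm $\|\Gamma_b\|$.

**Theorem 4** (Error for a prespecified estimand). For every $T\ge q$,
$$
\mathcal R_T(b)\ge\frac2\pi\,\frac{\kappa^2\|\Gamma_b\|^2}{J},
\qquad\text{while}\qquad
\limsup_{T\to\infty}\mathcal R_T(b)\le\frac{\kappa^2\|\Gamma_b\|^2}{J}.
$$
If the weights are nonnegative and sum to one, and $\omega(b):=\max_{r\ge1}\sum_{r\le h<2r}b_h$, then
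$$
\omega(b)/2\le\|\Gamma_b\|\le2\sqrt{\omega(b)}.
$$

Thus, with a fixed number of judges and unlimited cases, a sequence of such averages can be estimated with vanishing error if and only if $\omega(b)\to0$. The effect at one horizon has $\|\Gamma_b\|=1$. The plain average over the first $q$ cases has $\omega(b)\ge1/2$. Both require many judges. Spreading the weight over many time scales, as in Section 3, is therefore necessary.

## 5 Numerical Illustration

Theorem 1 holds unchanged when each position is a batch of cases and $W$ is the batch mean. With one batch per judge, the design is a parallel trial that assigns judges by coin flips, and its worst-case variance is $4\kappa^2/J$. The table shows the guarantee from dividing the same study into $n$ periods under permanent learning.

| Periods $n$ | $H_n$ | Bound on $JV/\kappa^2$ | Gain over a parallel trial |
|---|---|---|---|
| 1 | 1 | 4 | 1 |
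| 12 | 3.10 | 1.03 | 3.9 |
| 52 | 4.54 | 0.48 | 8.3 |
| 1,891 | 8.12 | 0.15 | 26.7 |

The rows weight the learning curve differently, so the last column compares precision for different averages.

For one judge, 1,891 cases, and $\ell=1$, the bound on root mean squared error is 0.39, which is too large to be useful. The actual error scales with the drift that the predictions miss. Suppose ten judges are followed for twelve months, and their never-exposed monthly means stay within 0.03 of the predictions. The root mean squared error is then below 0.01, however they learn.

## 6 Concluding Remarks

A comparison with a never-exposed human can rest on randomization, even when exposure changes the decision-maker permanently. The arcsine design extends the case-level coin flip to this setting and is minimax optimal.

The guarantees concern the effect of the realized rollout, and they require that judges do not anticipate it. Two questions remain open. We do not know the sharp constant for adaptive procedures. For quickly settling effects, Theorem 2 places the optimal error only between orders $(\log T)^{-3/2}$ and $(\log T)^{-1}$.

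## References

Basse, G., Y. Ding, and P. Toulis (2023). Minimax designs for causal effects in temporal experiments with treatment habituation. *Biometrika* 110.

Ben-Michael, E., D. J. Greiner, M. Huang, K. Imai, Z. Jiang, and S. Shin (2024). Does AI help humans make better decisions? A statistical evaluation framework for experimental and observational studies. arXiv:2403.12108.

Bojinov, I., D. Simchi-Levi, and J. Zhao (2023). Design and analysis of switchback experiments. *Management Science* 69.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Budzyń, K., et al. (2025). Endoscopist deskilling risk after exposure to artificial intelligence in colonoscopy. *Lancet Gastroenterology & Hepatology* 10.

Chen, J. (2023). Synthetic control as online linear regression. *Econometrica* 91.

Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory* 5.

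Dvoretzky, A. and P. Erdős (1951). Some problems on random walk in space. *Proceedings of the Second Berkeley Symposium*.

Edgington, E. S. (1975). Randomization tests for one-subject operant experiments. *Journal of Psychology* 90.

Fasino, D. (2023). Orthogonal Cauchy-like matrices. *Numerical Algorithms* 92.

Fichtenberger, H., M. Henzinger, and J. Upadhyay (2023). Constant matters: Fine-grained error bound on differentially private continual observation. *ICML*.

Hammond, A. and S. Sheffield (2013). Power law Pólya's urn and fractional Brownian motion. *Probability Theory and Related Fields* 157.

Imai, K., Z. Jiang, D. J. Greiner, R. Halen, and S. Shin (2023). Experimental evaluation of algorithm-assisted human decision-making. *Journal of the Royal Statistical Society A* 186.

Mathias, R. (1993). The Hadamard operator norm of a circulant and applications. *SIAM Journal on Matrix Analysis and Applications* 14.

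Nehari, Z. (1957). On bounded bilinear forms. *Annals of Mathematics* 65.

Qiao, M. and G. Valiant (2019). A theory of selective prediction. *COLT*.

Wang, M. and M. Baiocchi (2026). Evaluating algorithm-assisted human decision-making over repeated algorithm exposure. arXiv:2607.27701.

Xiong, R., S. Athey, M. Bayati, and G. Imbens (2024). Optimal experimental design for staggered rollouts. *Management Science* 70.

---

# Supplementary Appendix

## S1 Useful Lemmas

We use $\sum_kc_kx^k=(1-x)^{-1/2}$, which gives $\sum_{s=0}^kc_sc_{k-s}=1$. Put
$$
\Lambda_k=\sum_{h=1}^k\frac1{h-1/2},\qquad G_k=\sum_{r=0}^{k-1}c_r^2.
$$
Since $c_r^2\sim1/(\pi r)$, we have $G_k\sim(\log k)/\pi$.

**Lemma S1.** Let $\tau$ have the arcsine law on $\{0,\dots,n\}$, and let $S_t=1/(t-\tau-1/2)$.

(a) Identity (2) holds.

(b) For every value of $\tau$, both $\sum_{t\le\tau}S_t^2$ and $\sum_{t>\tau}S_t^2$ are at most $\pi^2/2$.

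(c) $\mathbb E\Lambda_{n-\tau}=H_n$ and $\mathbb E|\Lambda_{n-\tau}-H_n|\le4$.

*Proof.* (a) Let $P(x)=\prod_{t=1}^n(x-t+1/2)$ and $Q(x)=\prod_{s=0}^n(x-s)$. For $s\in\{0,\dots,n\}$, both $P(s)$ and $Q'(s)$ have sign $(-1)^{n-s}$, so
$$
\frac{P(s)}{Q'(s)}=\frac{\frac12\cdot\frac32\cdots(s-\frac12)}{s!}\cdot\frac{\frac12\cdot\frac32\cdots(n-s-\frac12)}{(n-s)!}=c_sc_{n-s}.
$$
For a polynomial $g$ of degree at most $n$, Lagrange interpolation shows that $\sum_sg(s)/Q'(s)$ is its coefficient of $x^n$. Take $g(x)=P(x)/\prod_{t\in B}(t-\frac12-x)$. This is a polynomial of degree $n-|B|<n$, and the sum equals $\mathbb E\prod_{t\in B}S_t$.

(b) Each sum is at most $\sum_{h\ge1}(h-1/2)^{-2}=\pi^2/2$.

(c) Differentiating the series for $(1-x)^{-a}$ in $a$ at $a=1/2$ gives
$$
\sum_kc_k\Lambda_kx^k=-(1-x)^{-1/2}\log(1-x).
$$
Multiply by $(1-x)^{-1/2}$. The coefficient of $x^n$ is $\mathbb E\Lambda_{n-\tau}$ on the left and $H_n$ on the right. Finally, $\Lambda_{n-\tau}-H_n$ has mean zero and is at most 2, so its mean absolute value is at most 4. ∎

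**Lemma S2.** Given signs $U_{jt}\in\{-1,1\}$, consider the population with constant covariates and recommendations, and
$$
Y_{jt}(0)=\frac{1+U_{jt}}2,\qquad Y_{jt}(1)=0,\qquad D_{jt}(z)=\max_{t-M<s\le t}z_s.
$$
It satisfies Assumption 1, and $\Delta_{jt}=-\mu-\kappa U_{jt}$ whenever $Z_{jt}=1$. Divide each judge's cases into $\lceil T/M\rceil$ consecutive blocks of length at most $M$. Given the assignments, the data depend only on the signs that precede the first provision in their block.

*Proof.* The never-exposed judge always releases, so $W^0_{jt}=\mu+\kappa U_{jt}$. From the first provision in a block to the end of that block, $D_{jt}=1$. On those cases $W_{jt}=0$ and the observed outcome is 0. ∎

For a block with no provision, all its signs count as preceding the first provision. In the lower bounds we draw the signs from a prior and bound the worst-case risk below by the average risk.

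## S2 Proofs

### S2.1 Proof of Proposition 1

Write $\bar a=\sum a_{jt}$. The estimator $\sum a_{jt}(W_{jt}-\mu)$ has absolute error at most $\kappa\bar a$, and $\mathbb E\bar a^2\to1$.

For the lower bound, take two populations from Lemma S2 that agree on the first $\lceil\sqrt T\rceil$ cases of each judge. All later signs are $+1$ in one population and $-1$ in the other. With probability tending to one, every judge receives a recommendation in the initial segment, and the two populations then produce identical data. Their targets differ by a quantity tending to $2\kappa$ in probability. The average of the two mean squared errors is therefore at least $\kappa^2-o(1)$. ∎

### S2.2 Proof of Theorem 1

Lemma S1(c) shows that the weights satisfy (1). The gaps and Assumption 1(c) give $W_{it}=W^0_{it}$ for $t\le\tau_i$. Hence
$$
\hat\theta-\theta=\frac1{NH_n}\sum_{i=1}^NE_i,\qquad E_i=\sum_{t=1}^nS_{it}u_{it},\qquad u_{it}=W^0_{it}-m_{it}. \tag{S1}
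$$
The $u_{it}$ are nonrandom, so the $E_i$ are independent. Identity (2) with $|B|=1$ gives (a). With $|B|=2$ it gives $\mathbb EE_i^2=\sum_t\nu_tu_{it}^2$, and Lemma S1(b) completes (b).

For (c), take $|\lambda|<1/2$ and put $x_t=\lambda S_{it}u_{it}/\kappa$, so that $|x_t|\le2|\lambda|<1$. Expanding the product and using (2) gives $\mathbb E\prod_t(1+x_t)=1$. For $|x|<1$,
$$
x\le\log(1+x)+\frac{x^2}{2(1-|x|)}.
$$
Lemma S1(b) gives $\sum_tx_t^2\le\pi^2\lambda^2$. Therefore
$$
\mathbb E\exp\Big(\frac\lambda\kappa\sum_iE_i\Big)\le\exp\left\{\frac{N\pi^2\lambda^2}{2(1-2|\lambda|)}\right\}.
$$
A variable whose log moment generating function is at most $v\lambda^2/\{2(1-c\lambda)\}$ on $(0,1/c)$ exceeds $\sqrt{2vx}+cx$ with probability at most $e^{-x}$ (Boucheron et al., 2013, Section 2.4). Apply this to both signs with $v=N\pi^2$ and $c=2$. ∎

For the Wald intervals, fixed $n$ makes the $E_i$ and the summands of $N^2\hat V$ uniformly bounded. Lyapunov's theorem gives asymptotic normality, and Chebyshev's inequality gives $N(\hat V-V)\to0$ in probability.

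### S2.3 Proof of Theorem 2

(a) Conditioning on the population, Theorem 1 gives $\mathbb E|\hat\theta-\theta|\le\pi\kappa/H_T$. Given $\tau$, put $k=T-\tau$ and $X_h=\sum_{r\le h}\{\Delta_r(\tau)-\theta_\infty\}$. Summation by parts gives
$$
H_T(\theta-\theta_\infty)=\frac{X_k}{k-1/2}+\sum_{h=1}^{k-1}\frac{X_h}{h^2-1/4}+\theta_\infty(\Lambda_k-H_T),
$$
where $X_0=0$. We have $\mathbb E(|X_h|\mid\tau)\le h\epsilon(h)$, $|\theta_\infty|\le2\kappa$, and $\epsilon(h)\le4\kappa$. By these bounds and Lemma S1(c), the three terms have expected absolute values at most $8\kappa$, $\frac43\sum_{h\le T}\epsilon(h)/h$, and $8\kappa$. This proves the inequality. The bound tends to zero because $\epsilon(h)\to0$.

(b) Let $Y_t(0)=Y_t(1)=1$, so that $W_t=1-D_t$. Let the $\xi_s$ be independent standard normals, and set
$$
g_t=\frac12+\sigma\sum_{s=1}^tc_{t-s}\xi_s\quad(t\le T),\qquad\sigma^2=\frac1{64G_T\log T}.
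$$
By the Gaussian tail bound, $\max_{t\le T}|g_t-1/2|>1/4$ has probability at most $2/T$. On that event, reset every $g_t$ to $1/2$. Also set $g_t=1/2$ for $t>T$.

Let the $\zeta_t$ be independent uniform variables on $[0,1]$. The judge releases case $t$ exactly when $\zeta_t\le g_t+\vartheta\max_{s\le t}z_s$. We compare $\vartheta=0$ with $\vartheta=\vartheta_1:=\sigma/\sqrt{G_T}\le1/4$. After exposure, the effects are independent Bernoulli($\vartheta$) variables. Hence $\theta_\infty=\vartheta$ and $\epsilon(h)\le h^{-1/2}$.

Condition on the assignments. If there is no provision, the two data laws coincide. Otherwise let $s_0$ be the first provision. Before resetting, adding $\vartheta_1$ to $g_t$ for all $t\ge s_0$ is the same as adding $(\vartheta_1/\sigma)c_{s-s_0}$ to each $\xi_s$ with $s\ge s_0$. This shift has Euclidean length at most 1, so it changes the Gaussian law by at most 0.39 in total variation.

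The two data laws are thus within $0.39+4/T\le1/2$ of each other. The two expected absolute errors must sum to at least $\vartheta_1/2$, and $\vartheta_1$ is of order $(\log T)^{-3/2}$. ∎

### S2.4 Proof of Proposition 2

The error equals the right side of (S1) plus
$$
\frac1{NH_n}\sum_i\sum_{t>\tau_i}S_{it}\,(2\cdot1\{Z_{it}=z\}-1)\,(W^{(z)}_{it}-\mu).
$$
Given all the start dates, these terms are martingale differences, because $W^{(z)}_{it}$ depends only on earlier coins. The added sum therefore has mean zero and is uncorrelated with (S1). By Lemma S1(b), its variance is at most $\pi^2\kappa^2/(2NH_n^2)$. ∎

### S2.5 Proof of Theorem 3

**Upper bounds.** For $n=M$ we have $K\ge1$ and $T<K(2M-1)+M\le3KM$. Theorem 1(b) then gives $\mathcal R\le3\pi^2\mathcal R_0$. For $n=\lceil M/\log M\rceil$ we have $H_n\sim H_M$ and
$$
K>\frac{T-n}{n+M-1}\ge\frac TM\cdot\frac{M-n}{M+n}.
$$
Hence $\mathcal R\le\{\pi^2+o(1)\}\mathcal R_0$.

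For both lower bounds, use Lemma S2 with signs drawn independently across its $N_0=J\lceil T/M\rceil$ blocks. Let $\bar a=\sum a_{jt}$. By (1), $\mathbb E\bar a^2\ge1$.

**Lower bound in (b).** Define $f_k$ by $1-(1-x)^{1/2}=\sum_{k\ge1}f_kx^k$. These coefficients are positive and sum to one. Within a block, generate signs successively with
$$
\mathbb E(U_t\mid U_1,\dots,U_{t-1})=\sum_{k=1}^{t-1}f_kU_{t-k}.
$$
The innovations $\xi_t=U_t-\sum_{k<t}f_kU_{t-k}$ are martingale differences. Inverting the power series gives $U_t=\sum_{s\le t}c_{t-s}\xi_s$. With $v_s=\mathbb E\xi_s^2$, it follows that
$$
1=\sum_{s=1}^tc_{t-s}^2v_s\qquad(t\ge1). \tag{S2}
$$

Now $c_k^2$ is the probability that simple random walk on $\mathbb Z^2$ is at the origin at time $2k$. Decompose the walk by its last visit to the origin up to time $2(t-1)$. This shows that the probabilities of no return within $2(s-1)$ steps also solve the triangular system (S2). They therefore equal $v_s$. In particular, $v_s$ is nonincreasing, and $v_M\sim\pi/\log M$ by Dvoretzky and Erdős (1951).

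Condition on the assignments, the weights, and any auxiliary randomness, all of which are independent of the signs. In a block with first provision $s_0$, put $\beta_s=\sum_{t\ge s}a_tc_{t-s}$. Then $\sum_ta_tU_t=\sum_s\beta_s\xi_s$.

Across all blocks, the innovations from the first provision onward are mutually orthogonal. They are also orthogonal to every function of the signs preceding the first provisions, and the estimator is such a function. The conditional mean squared error is therefore at least
$$
\kappa^2v_M\sum_{\text{blocks}}\ \sum_{s\ge s_0}\beta_s^2.
$$
Within a block, the weights vanish before $s_0$, so
$$
\sum_{s\ge s_0}c_{s-s_0}\beta_s=\sum_{t\ge s_0}a_t\sum_{s=s_0}^tc_{s-s_0}c_{t-s}=\sum_ta_t.
$$
Sum this over blocks and apply Cauchy–Schwarz to get $\bar a^2\le N_0G_M\sum_{\text{blocks}}\sum_{s\ge s_0}\beta_s^2$. Taking expectations,
$$
\mathcal R\ge\frac{\kappa^2v_M}{N_0G_M}.
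$$
Since $v_M/G_M\sim\pi^2/\log^2M$ and $N_0=JT/M$, this proves (b).

**Lower bound in (a).** Let $L=\lceil\log_2M\rceil$. Identify the cases of a block, in order, with the first leaves of a binary tree of depth $L$. Any extra leaves have weight zero.

Give each node at depth $d$ a value $\pm\sqrt{(d+1)/(L+1)}$. The root has mean zero. Given a parent, its children are independent with mean equal to the parent's value. Each node then has conditional variance $1/(L+1)$, and the leaves are signs.

Give the analyst additional information. After each case that precedes the first provision in its block, reveal its leaf and all ancestors of that leaf. By Lemma S2, the whole procedure can be run from these revealed values and its own randomness. We may generate each node only when it is revealed. Given the final transcript, the maximal unrevealed subtrees are therefore independent and follow their prior laws given their parents. The weights and the estimator are fixed by this transcript.

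In a block with a provision, the unrevealed leaves form a suffix, which is a union of at most $L+1$ maximal subtrees. Let such a subtree $I$ carry weight $a(I)$. Conditioning on its root shows that $\sum_{t\in I}a_tU_t$ has variance at least $a(I)^2/(L+1)$.

At most $N_0(L+1)$ such subtrees carry all the weight. By Cauchy–Schwarz, the conditional variance of $\theta$ is at least $\kappa^2\bar a^2/\{N_0(L+1)^2\}$. Finally, $N_0\le2JT/M$ and $L+1\le\lfloor\log_2M\rfloor+2\le2H_M$. Hence $\mathcal R_{\rm ad}\ge\mathcal R_0/8$. ∎

**Fully observed labels.** In this case, take $m=\{(1+\ell)Y(0)-\ell\}/2$, so that $|W^0-m|\le\max(1,\ell)/2$. For the lower bounds, set all outcomes to 1 if $\ell\le1$ and to 0 otherwise. Let $D_{jt}(\mathbf 0)=(1+U_{jt})/2$, and let the judge impose bail whenever $\max_{t-M<s\le t}z_s=1$. The same arguments apply with $\max(1,\ell)/2$ in place of $\kappa$.

### S2.6 Proof of Theorem 4

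**Lower bound.** Choose a unit vector $f\in\mathbb R^q$ with $\|\Gamma_bf\|=\|\Gamma_b\|$. In Lemma S2, take
$$
U_{jt}=\operatorname{sign}\Big(\sum_{s=1}^qf_s\,\xi_{j,t-s+1}\Big),
$$
where the $\xi_{jt}$, $t\in\mathbb Z$, are independent standard normals. Condition on the start dates and any auxiliary randomness. The variables $\xi_{j,\tau_j+r}$, for $1\le r\le q$, are orthonormal and independent of the data. Gaussian regression gives
$$
\mathbb E\Big[\xi_{j,\tau_j+r}\sum_hb_hU_{j,\tau_j+h}\Big]=\sqrt{2/\pi}\,\sum_sb_{r+s-1}f_s.
$$
Bessel's inequality applied to $\hat\theta-\theta(b)$ yields the lower bound $(\kappa/J)^2\cdot J\cdot(2/\pi)\|\Gamma_bf\|^2$.

**Upper bound.** Fix $\delta>0$. We first construct a finitely supported real sequence $(k_h)_{h\in\mathbb Z}$ with
$$
k_h=b_h\ \ (h\ge1),\qquad\sum_hk_h=0,\qquad\sup_x\Big|\sum_hk_he^{ihx}\Big|\le\|\Gamma_b\|+\delta. \tag{S3}
$$
Nehari's (1957) theorem provides a function on the circle, essentially bounded by $\|\Gamma_b\|$, whose Fourier coefficients at $h\ge1$ are $b_h$. Taking real parts of its coefficients preserves these properties. Replace the function by a Fejér mean of high order, and multiply by
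$$
\chi_r(x)=\frac{1+r}2\cdot\frac{1-e^{-ix}}{1-re^{-ix}},\qquad 0<r<1.
$$
Here $|\chi_r|\le1$ and $\chi_r(0)=0$. The coefficients of $\chi_r$ are absolutely summable and vanish at positive frequencies. As $r\to1$, its constant coefficient tends to 1 and each other coefficient tends to 0.

The product is thus bounded by $\|\Gamma_b\|$. Its coefficients are absolutely summable, sum to zero, vanish for $h>q$, and can be made arbitrarily close to $b_h$ for $1\le h\le q$. Truncate the negative tail, reset coefficients $1,\dots,q$ to $b_1,\dots,b_q$, and adjust $k_0$ to restore the zero sum. The total absolute change can be kept below $\delta$, which proves (S3).

Choose $d\ge1$ with $k_h=0$ for $h\le-d$. Draw the $\tau_j$ independently and uniformly from $\{d,\dots,T-q\}$, and use the estimator $J^{-1}\sum_j\sum_hk_h(W_{j,\tau_j+h}-\mu)$. Its error is the average of the independent variables $e_j(\tau_j)$, where
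$$
e_j(s)=\sum_hk_h(W^0_{j,s+h}-\mu).
$$
Extend $W^0_{jt}-\mu$ by zero outside $\{1,\dots,T\}$. Parseval's identity gives $\sum_se_j(s)^2\le(\|\Gamma_b\|+\delta)^2\kappa^2T$. Since $\sum_hk_h=0$, only boundary terms survive in $\sum_{s=d}^{T-q}e_j(s)$, so $\mathbb Ee_j(\tau_j)=O(1/T)$ uniformly over populations. The mean squared error is therefore at most $\kappa^2(\|\Gamma_b\|+\delta)^2/J+o(1)$. Let $\delta\to0$.

**Nonnegative weights.** Let $f$ be the unit vector that is constant on $\{1,\dots,2r\}$. Then
$$
f^\top\Gamma_bf\ge\sum_{h<2r}\frac{hb_h}{2r}\ge\frac12\sum_{r\le h<2r}b_h,
$$
so $\|\Gamma_b\|\ge\omega(b)/2$. Conversely, the lower triangular part of $\Gamma_b$, including the diagonal, has row sums at most $\omega(b)$ and column sums at most 1. By Schur's test, its norm is at most $\sqrt{\omega(b)}$. The nonnegative matrix $\Gamma_b$ is entrywise at most this part plus its transpose, so $\|\Gamma_b\|\le2\sqrt{\omega(b)}$. ∎
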